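# Finding Well-Separated Hidden Cluster Graphs: Algorithms and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hidden Cluster Graph problem of Froese [Fro12] asks to delete at most $t$ of the $d$ dimensions of a dataset so that the pairs of close points form disjoint cliques. It is polynomial-time solvable for the $L_\infty$-distance and W[2]-hard with respect to $t$ for every other $L_p$-distance. We ask how far apart the hidden clusters must be for the problem to become easy. Suppose that distances between clusters exceed distances within clusters by a factor $\gamma>1$, and that the algorithm may choose any radius in this gap.

For fixed-parameter tractability, every $\gamma>1$ suffices: we give a randomized algorithm with exponential factor $(\gamma/(\gamma-1))^t$ for arbitrary rational data. For polynomial time, there is an exact threshold. If two points of a cluster differ in at most $f$ noisy dimensions, then a greedy algorithm succeeds for $\gamma>f+1$, and the problem is NP-hard for $\gamma=f+1$. In terms of the dimension, a polynomially large ratio is necessary and sufficient: $\gamma>d+1$ is easy, whereas $\gamma=d^{1/4-\varepsilon}$ is NP-hard. As a consequence, the transition from the hard $L_p$-case to the easy $L_\infty$-case takes place at $p=\Theta(\log d)$.

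## 1 Introduction

A food inspector receives a crate of unlabeled honey jars and wants to sort them by apiary. Her laboratory reports hundreds of measurements for each jar. Jars from one apiary give nearly the same readings, and jars from different apiaries give very different ones, so the task looks trivial. Unfortunately, some instruments are faulty, and she does not know which. Their readings pull the jars of one apiary apart, until one jar resembles a second and the second a third, but the first does not resemble the third. She decides to ignore a few instruments so that resemblance becomes transitive again. Does it help her to know that the true groups lie far apart, and how far is far enough?

### 1.1 Separated Hidden Clusters: The Problem

Let $S\subseteq\mathbb Q^d$ be a set of $n$ points and let $p\ge1$ be an integer. For $K\subseteq[d]:=\{1,\dots,d\}$, we use the distance of Froese [Fro12],
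$$\operatorname{dist}_K(x,y):=\sum_{j\in K}|x_j-y_j|^p .$$
The graph $G_K(\rho)$ on $S$ joins two points if their distance is at most $\rho$. Given $r$ and $t$, the $L_p$-Hidden Cluster Graph problem asks for a set $K$ with $|K|\ge d-t$ such that $G_K(r)$ is a *cluster graph*, that is, all of its components are cliques.

For $r>0$ and $\gamma>1$, we call $K$ *$\gamma$-separating* if $S$ can be partitioned into *clusters* such that $\operatorname{dist}_K\le r$ within clusters and $\operatorname{dist}_K\ge\gamma r$ between clusters. Every radius in $[r,\gamma r)$ then yields the same cluster graph, so we allow the algorithm to use any radius in this interval.

> **Separated Hidden Cluster Graph (SHCG)**
> **Input:** A set $S\subseteq\mathbb Q^d$ of $n$ points, rationals $r>0$ and $\gamma>1$, and $t\in\{0,\dots,d\}$.
> **Promise:** There is a $\gamma$-separating set $K^*$ with $|K^*|\ge d-t$.
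> **Task:** Find $K$ with $|K|\ge d-t$ and $\rho\in[r,\gamma r)$ such that $G_K(\rho)$ is a cluster graph.

We call such a pair $(K,\rho)$ a *solution*. The dimensions outside $K^*$ are *noisy*. By $f$ we denote a promised upper bound on the number of noisy dimensions in which two points of the same cluster differ. One can always take $f=t$.

The freedom to choose $\rho$ is essential. Without it, no constant ratio helps (Proposition 5.1).

### 1.2 Overview and Results

Section 3 proves a dichotomy: for every $f\ge1$, the problem is polynomial-time solvable if $\gamma>f+1$ and NP-hard otherwise. Section 4 contains the main technical result, which is that hardness persists for ratios polynomial in $d$. Section 5 shows that arbitrarily small separation gives fixed-parameter tractability with respect to $t$ alone. It also improves the known algorithm for the original problem on integer data.

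**Table 1.1:** Known (▷) and new (▶) results.

| Setting | | Result | Reference |
|---|---|---|---|
| no promise, $p=\infty$ | ▷ | polynomial time | [Fro12] |
| no promise, $p<\infty$ | ▷ | W[2]-hard with respect to $t$ | [Fro12] |
| no promise, integer data | ▷ | $O((2^pr)^t(n^2d+n^3))$ time | [Fro12] |
| | ▶ | $O((r+1)^tn^2d)$ time | Corollary 5.3 |
| $\gamma>f+1$ | ▶ | polynomial time | Theorem 3.2 |
| $\gamma=f+1$ | ▶ | NP-hard for each $f\ge1$, and for $f\ge d^{\delta}$ | Theorems 3.4, 4.4 |
| $\gamma=d^{1/4-\varepsilon}$ | ▶ | NP-hard | Theorem 4.2 |
| any $\gamma>1$ | ▶ | randomized $O((\frac{\gamma}{\gamma-1})^t(t+1)n^2d)$ time | Theorem 5.2 |

### 1.3 Related Work

Charikar et al. [CGK+00] introduced combinatorial feature selection. Hidden Cluster Graph is due to Froese [Fro12]; see also Froese et al. [FBNS13]. The three known results in Table 1.1 are the closest earlier work. Bandyapadhyay et al. [BFGS21] study feature selection for categorical data with a prescribed number of clusters. Our ratio $\gamma$ corresponds to the separation index of Dunn [Dun74]. For center-based clustering without feature selection, constant-factor stability assumptions are known to give polynomial-time algorithms [ABS12]. We are not aware of earlier work on separation for hidden cluster graphs.

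Several of our techniques have predecessors. The greedy algorithm extends Froese's algorithm for $L_\infty$. Weighted random branching goes back at least to Becker et al. [BBG00]. For constant $f$ we use a theorem of Barto and Kozik [BK22]. The reduction in Section 4 is elementary and uses no PCP theorem. It combines fingerprinting [Fre79] with the idea of telling the members of a short list apart by hashing, which Marx [Mar13] used for monotone circuits.

## 2 Preliminaries

**Notation and model.** We write $\mathbf 1_A$ for the vector that is 1 in the dimensions of $A$ and 0 elsewhere. Arithmetic operations have unit cost, and randomized algorithms can sample from explicitly given rational distributions.

**Hardness.** We call SHCG *NP-hard* if it is NP-hard to distinguish instances satisfying the promise from instances without any solution. Hardness for a ratio $\gamma$ implies hardness for every ratio in $(1,\gamma]$. The datasets in our reductions do not depend on $p$, and the reductions are correct for all finite $p\ge1$.

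**List assignments.** An instance of 2-CSP over an alphabet $\Sigma$ consists of variables and of constraints on at most two variables each. It is *$L$-list satisfiable* if each variable can be given a list of at most $L$ symbols such that each constraint is satisfied by some choice from the lists of its variables.

**Theorem 2.1** ([BK22, Theorem 3]). *For every integer $L\ge1$, there is a finite alphabet $\Sigma$ such that it is NP-hard to distinguish satisfiable 2-CSP instances over $\Sigma$ from those that are not $L$-list satisfiable.*

## 3 Bounded Noise per Cluster: A Dichotomy

### 3.1 A Polynomial-Time Algorithm

Let $N_K$ be the graph on $S$ that joins $x$ and $y$ if $\operatorname{dist}_K(x,y)<\gamma r$. A *conflict* of $K$ is a pair of distinct nonadjacent points in the same component of $N_K$. In $O(n^2d)$ time we can find a conflict or see that there is none.

If there is none, then $N_K$ is a cluster graph. It equals $G_K(\rho)$, where $\rho$ is the maximum of $r$ and all distances below $\gamma r$. It therefore suffices to remove all conflicts by deleting at most $t$ dimensions. All of our algorithms rest on the following observation.

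**Lemma 3.1.** *Let $K^*$ be $\gamma$-separating and let $(x,y)$ be a conflict of a set $K\supseteq K^*$. Then $x$ and $y$ lie in the same cluster of $K^*$. In particular, $\operatorname{dist}_{K^*}(x,y)\le r$, whereas $\operatorname{dist}_K(x,y)\ge\gamma r$.*

*Proof.* Every edge $\{u,v\}$ of $N_K$ satisfies $\operatorname{dist}_{K^*}(u,v)\le\operatorname{dist}_K(u,v)<\gamma r$, so it lies inside a cluster. Hence every component of $N_K$ lies inside a cluster. □

**Theorem 3.2.** *If $\gamma>f+1$, then SHCG is solvable in $O((t+1)n^2d)$ time. In particular, this holds if $\gamma>t+1$.*

*Proof.* Start with $K=[d]$. While there is a conflict $(x,y)$, delete a dimension $j\in K$ that maximizes $|x_j-y_j|$.

We show that $K\supseteq K^*$ is maintained. By Lemma 3.1, the noisy dimensions in $K$ contribute at least $(\gamma-1)r>fr$ to $\operatorname{dist}_K(x,y)$. At most $f$ of them contribute at all, so one contributes more than $r$. Hence $|x_j-y_j|^p>r\ge\operatorname{dist}_{K^*}(x,y)$, which gives $j\notin K^*$. The algorithm thus stops after at most $t$ deletions. □

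### 3.2 NP-Hardness

Our reductions pass through a common intermediate object. A *system* consists of a finite set $U$ and three kinds of constraints:

- *groups* $Q\subseteq U$,
- *demands* $A\subseteq U$,
- *rules* $j\to A$, where $j\in U$ and $A\subseteq U\setminus\{j\}$.

A set $X\subseteq U$ is *closed* if it intersects every demand and, for every rule $j\to A$ with $j\in X$, it intersects $A$. The *load* of $X$ is the maximum of $|X\cap Q|$ over all groups $Q$.

Given a system and integers $t\ge0$ and $1\le r<R$, we construct a dataset. Its dimensions are $U\uplus Z$, where $Z=\{\zeta_1,\dots,\zeta_{t+R}\}$. Each constraint contributes a sequence of points, called its *gadget*:

| Constraint | $i$-th point | Range |
|---|---|---|
| group $\{j_1,\dots,j_s\}$ | $\mathbf 1_{\{j_1,\dots,j_i\}}$ | $0\le i\le s$ |
| rule $j\to A$ | $i\cdot\mathbf 1_{\{j\}}+iR\cdot\mathbf 1_A$ | $0\le i\le R$ |
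| demand $A$ | $\mathbf 1_{\{\zeta_1,\dots,\zeta_i\}}+iR\cdot\mathbf 1_A$ | $0\le i\le t+R$ |

Finally, we number the gadgets and translate the $g$-th one by $g(R+1)\cdot\mathbf 1_Z$. The construction takes time polynomial in $t$, $R$, and the size of the system.

**Lemma 3.3.** *This dataset has the following properties.*

*(a) If $X$ is closed and has load at most $r$, then $X\cup Z$ is $(R/r)$-separating. Every cluster with more than one point is a group gadget or a rule gadget.*

*(b) Suppose that $K$ omits at most $t$ dimensions and that $G_K(\rho)$ is a cluster graph for some $\rho\in[r,R)$. Then $K\cap U$ is closed and has load at most $\rho$.*

*Proof.* (a) Points of different gadgets differ by at least $R$ in each dimension of $Z$. The gadget of a group $Q$ has diameter $|X\cap Q|\le r$, so it is a cluster. In the gadget of a rule or demand with $A\cap X\ne\emptyset$, all pairwise distances are at least $R$, so its points are singleton clusters. The only remaining case is a rule $j\to A$ with $A\cap X=\emptyset$. Then $j\notin X$, and all points of the gadget coincide on $X\cup Z$.

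(b) Let $X=K\cap U$. If consecutive points of a gadget have distance at most $1\le\rho$, then the gadget lies in one clique, and its endpoints have distance at most $\rho$. For a group $Q$, this gives $|X\cap Q|\le\rho$.

If $X$ violates a rule, then consecutive points of its gadget have distance 1 and the endpoints have distance $R^p>\rho$. If $X$ misses a demand, then consecutive points have distance at most 1 and the endpoints have distance $|K\cap Z|\ge R>\rho$. Both cases are impossible. □

For an integer $\gamma\ge2$, the *standard instance* of a system is the SHCG instance obtained with $r=1$, $R=\gamma$, and $t=|U|$. It has $d=2|U|+\gamma$ dimensions. By Lemma 3.3, a closed set of load at most 1 establishes the promise, and any solution yields a closed set of load at most $\gamma-1$.

**Theorem 3.4.** *For every fixed integer $f\ge1$, SHCG is NP-hard for $\gamma=f+1$.*

*Proof.* Take a 2-CSP instance from Theorem 2.1 with $L=f$. For every variable $y$ and every function $h\colon\Sigma\to[\gamma]$, create a group $\{(y,h,c):c\in[\gamma]\}$. Let $U$ be the union of these groups. A set $X\subseteq U$ assigns to $y$ the list
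$$\Lambda_y(X):=\{\sigma\in\Sigma : (y,h,h(\sigma))\in X\text{ for all }h\}.$$

For a constraint $C$, let $U_C$ consist of the constantly many elements belonging to its variables. Call $Y\subseteq U_C$ *failing* if no choice from the lists $\Lambda_y(Y)$ satisfies $C$. For every failing $Y$, create the demand $U_C\setminus Y$. Subsets of failing sets are failing. Hence $X$ intersects all these demands if and only if $X\cap U_C$ is not failing. There are no rules. We output the standard instance.

If $(\sigma_y)_y$ is a satisfying assignment, then the set of all $(y,h,h(\sigma_y))$ is closed and contains exactly one element of each group. The promise holds, and each cluster varies in at most $\gamma-1=f$ noisy dimensions.

Conversely, a solution yields a closed set $X$ of load at most $\gamma-1$. If some list $\Lambda_y(X)$ contained $\gamma$ symbols, then some $h$ would map them onto $[\gamma]$, and $X$ would contain a whole group. All lists therefore have size at most $f$, and the instance is $f$-list satisfiable. □

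## 4 Polynomially Large Separation

The preceding reduction needs $\gamma$ to be constant. To go further we use rules. A demand only requires that *some* entry of a list is consistent with other lists, whereas rules can require this of *every* entry. We reduce from the following NP-complete problem [Kar72].

> **Exact Cover**
> **Input:** Sets $B_1,\dots,B_m\subseteq\{0,\dots,\nu-1\}$, where $m,\nu\ge1$.
> **Question:** Do some of these sets form a partition of $\{0,\dots,\nu-1\}$?

### 4.1 Lists of Fingerprints

We encode an exact cover by evaluations of its partial sums, viewed as polynomials. A closed set of load $L$ may offer $L$ values for each evaluation. We show that, at most evaluation points, all these values come from just $L$ actual partial sums. Each step can double the number of candidates, but the rules force the number back down to $L$.

**Lemma 4.1.** *Fix an integer $\kappa\ge2$. Suppose we are given an Exact Cover instance, an integer $L\ge1$, and a prime $q>m$ with*
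$$q^{\kappa-1}\ge 8\kappa mL^2\nu^{\kappa-1}.\tag{4.1}$$
*In time polynomial in $q$, one can construct a system with $|U|=(m+1)q^{2\kappa}$, in which every group is indexed by $\mathbb F_q^\kappa$, such that:*

*(a) If there is an exact cover, then some closed set contains exactly one element of each group.*

*(b) If some closed set has load at most $L$, then there is an exact cover.*

*Proof.* **Construction.** In $\mathbb F_q[T]$, define
$$a_i:=\sum_{u\in B_i}T^u,\qquad b:=\sum_{u=0}^{\nu-1}T^u .$$
Since $q>m$, there is an exact cover if and only if $b$ is a subset sum of $a_1,\dots,a_m$. For a polynomial $P$ and a tuple $\alpha\in\mathbb F_q^\kappa$, write $P(\alpha):=(P(\alpha_1),\dots,P(\alpha_\kappa))$.

Let $U:=\{0,\dots,m\}\times\mathbb F_q^\kappa\times\mathbb F_q^\kappa$. For each pair $(i,\alpha)$, the elements $(i,\alpha,v)$ form a group. For each $\alpha$, there is a demand $\{(m,\alpha,b(\alpha))\}$. The rules are as follows.

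- **(R0)** For $v\ne0$: $\;(0,\alpha,v)\to\emptyset$.
- **(R1)** For $i\ge1$: $\;(i,\alpha,v)\to\{(i-1,\alpha,v),\,(i-1,\alpha,v-a_i(\alpha))\}$.
- **(R2)** For each $\alpha'$ that differs from $\alpha$ in exactly one position $s$:
$$(i,\alpha,v)\to\{(i,\alpha',v') : v'\text{ agrees with }v\text{ outside position }s\}.$$

**Proof of (a).** Let $b=\sum_j x_ja_j$ with $x_j\in\{0,1\}$, and put $P_i:=\sum_{j\le i}x_ja_j$. The set of all $(i,\alpha,P_i(\alpha))$ is closed and has one element in each group.

**Proof of (b).** Let $X$ be closed with load at most $L$, and let $X_{i,\alpha}:=\{v:(i,\alpha,v)\in X\}$.

A *line* in direction $s$ is a set of $q$ tuples obtained by fixing all positions except $s$. It *separates* a set $\mathcal C$ of polynomials if no two members of $\mathcal C$ agree at all of its $\kappa-1$ fixed entries. Two distinct polynomials of degree less than $\nu$ agree at fewer than $\nu$ points. Thus, if $\mathcal C$ consists of at most $2L$ such polynomials, a uniformly random line in a given direction fails to separate $\mathcal C$ with probability at most
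$$\binom{2L}{2}\Big(\frac{\nu}{q}\Big)^{\kappa-1}\le\frac1{4\kappa m}.\tag{4.2}$$

We inductively construct sets $\mathcal P_0,\dots,\mathcal P_m$ of polynomials. Once $\mathcal P_{i-1}$ is known, we define the set of candidates
$$\mathcal C_i:=\mathcal P_{i-1}\cup\{P+a_i:P\in\mathcal P_{i-1}\}.$$
Let $\Gamma_i$ be the graph on $\mathbb F_q^\kappa$ that joins two tuples if they lie on a common line separating each of $\mathcal C_1,\dots,\mathcal C_i$. We maintain three properties.

1. The set $\mathcal P_i$ consists of at most $L$ subset sums of $a_1,\dots,a_i$.
2. The graph $\Gamma_i$ has a component $W_i$ containing at least three quarters of all tuples.
3. For all $\alpha\in W_i$, we have $X_{i,\alpha}\subseteq\{P(\alpha):P\in\mathcal P_i\}$.

For $i=0$, take $\mathcal P_0=\{0\}$. The graph $\Gamma_0$ uses all lines and is connected. Property 3 follows from (R0).

Now let $i\ge1$. To prove Property 2, choose $\alpha$ and $\alpha'$ independently and uniformly, and change $\alpha$ into $\alpha'$ one position at a time. Step $s$ takes place on a uniformly random line in direction $s$. By (4.2), with probability at least $3/4$ all $\kappa$ lines separate all of $\mathcal C_1,\dots,\mathcal C_i$. In that case $\alpha$ and $\alpha'$ lie in the same component of $\Gamma_i$. The probability of lying in the same component is at most the relative size of the largest component, so $W_i$ exists.

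Since $\Gamma_i$ is a subgraph of $\Gamma_{i-1}$ and $W_i$ intersects $W_{i-1}$, we have $W_i\subseteq W_{i-1}$. Hence (R1) and Property 3 for $i-1$ give
$$X_{i,\alpha}\subseteq\{P(\alpha):P\in\mathcal C_i\}\quad\text{for all }\alpha\in W_i.\tag{4.3}$$

For $\alpha\in W_i$, let $\mathcal P(\alpha):=\{P\in\mathcal C_i:P(\alpha)\in X_{i,\alpha}\}$. We claim that this set does not depend on $\alpha$. Let $\alpha,\alpha'\in W_i$ be adjacent in $\Gamma_i$, differing in position $s$, and let $P\in\mathcal P(\alpha)$. By (R2), some $v'\in X_{i,\alpha'}$ agrees with $P(\alpha)$ outside position $s$. By (4.3), $v'=P'(\alpha')$ for some $P'\in\mathcal C_i$. Then $P$ and $P'$ agree at all fixed entries of the line through $\alpha$ and $\alpha'$. This line separates $\mathcal C_i$, so $P=P'\in\mathcal P(\alpha')$. The claim follows by symmetry and the connectivity of $W_i$.

Let $\mathcal P_i$ be this common set. Property 3 follows from (4.3). Since $W_i$ has more than one vertex, every $\alpha\in W_i$ lies on a line separating $\mathcal C_i$. Evaluation at $\alpha$ is therefore injective on $\mathcal C_i$, and $|\mathcal P_i|\le|X_{i,\alpha}|\le L$. This proves Property 1 and completes the induction.

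By the demands and Property 3, every $\alpha\in W_m$ satisfies $P(\alpha)=b(\alpha)$ for some $P\in\mathcal P_m$. If $b\notin\mathcal P_m$, then the fraction of such tuples is at most $L(\nu/q)^\kappa$, which is less than $3/4$ by (4.1). This contradicts Property 2. Hence $b\in\mathcal P_m$, and $b$ is a subset sum. □

### 4.2 NP-Hardness

**Theorem 4.2.** *For every $\varepsilon\in(0,1/4)$, SHCG is NP-hard even if $\gamma\ge d^{1/4-\varepsilon}$.*

*Proof.* Choose $\kappa\ge2$ with $\kappa(\kappa-1)/(2\kappa+1)^2\ge1/4-\varepsilon$. Given an Exact Cover instance, set
$$w:=8\kappa m\nu,\qquad \gamma:=L:=w^{\kappa(\kappa-1)} .$$
Find a prime $q$ with $w^{2\kappa+1}\le q\le2w^{2\kappa+1}$ by exhaustive search. Then $q>m$ and $q^{\kappa-1}\ge w^{\kappa-1}L^2$, which implies (4.1).

Output the standard instance of the system from Lemma 4.1. This takes polynomial time. An exact cover establishes the promise. A solution yields a closed set of load less than $L$, and hence an exact cover.

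Finally, $\gamma\le|U|$, $3(m+1)\le w$, and $q\le w^{2\kappa+2}$. Therefore
$$d\le3|U|=3(m+1)q^{2\kappa}\le w^{1+2\kappa(2\kappa+2)}=w^{(2\kappa+1)^2},$$
which gives $\gamma\ge d^{1/4-\varepsilon}$. □

Recall that $\operatorname{dist}$ is the $p$-th power of the $L_p$-norm. Separation by a factor $\lambda$ in the norm itself thus means $\gamma=\lambda^p$. Since our datasets do not depend on $p$, Theorems 3.2 and 4.2 locate the transition between finite $p$ and $p=\infty$.

**Corollary 4.3.** *Fix a rational $\lambda>1$ and $\varepsilon\in(0,1/4)$. Let $p$ be part of the input, in unary, and let $\gamma=\lambda^p$. Then SHCG is polynomial-time solvable for $p>\log_\lambda(d+1)$ and NP-hard for $p=\lfloor(1/4-\varepsilon)\log_\lambda d\rfloor$.*

The same system shows that the threshold of Theorem 3.2 remains exact when $f$ grows polynomially.

**Theorem 4.4.** *There is a constant $\delta>0$ such that SHCG is NP-hard for $\gamma=f+1$ even if $f\ge d^\delta$.*

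*Proof.* Given an Exact Cover instance and any integer $f\ge3$, set $\gamma:=f+1$ and $L:=2\gamma^2$. Apply Lemma 4.1 with $\kappa=2$ and a prime $q$ between $16mL^2\nu$ and $32mL^2\nu$. We modify the system in two steps.

*Small groups.* For $y\in\mathbb F_q^2$ and $z\in\mathbb F_q$, define a coloring of $\mathbb F_q^2$ by
$$h_{y,z}(v):=\big((y_1v_1+y_2v_2+z)\bmod q\big)\bmod\gamma .$$
For uniformly random $(y,z)$, the colors of distinct vectors are pairwise independent. Each color has probability at least $\lfloor q/\gamma\rfloor/q\ge1/(2\gamma)$. By Chebyshev's inequality, a set $Y\subseteq\mathbb F_q^2$ with $|Y|>L$ misses a given color with probability at most $2\gamma/|Y|<1/\gamma$. Hence some coloring uses all $\gamma$ colors on $Y$.

For every old group $Q$ and each of the $q^3$ colorings $h$, add a group of new elements $(Q,h,c)$, where $0\le c<\gamma$. For every $j\in Q$, with index $v\in\mathbb F_q^2$, add the rule $j\to\{(Q,h,h(v))\}$. The old groups then cease to be groups.

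A closed set with one element per old group extends to a closed set with one element per new group. Conversely, a closed set of load at most $\gamma-1$ contains no whole new group, so it has at most $L$ elements in each old group.

*Short rules.* As long as there is a rule $j\to\{j_1,\dots,j_s\}$ with $s>2$, add a new element $j'$ and replace the rule by $j\to\{j_1,j'\}$ and $j'\to\{j_2,\dots,j_s\}$. The two new rules imply the old one. A closed set stays closed if we add $j'$ exactly when it contains one of $j_2,\dots,j_s$.

Output the standard instance. By Lemmas 3.3 and 4.1, an exact cover establishes the promise, and a solution yields an exact cover. For the separating set obtained from an exact cover, a group gadget varies in $\gamma-1=f$ noisy dimensions, and a rule gadget varies in at most $3\le f$ dimensions.

The construction takes time polynomial in $m$, $\nu$, and $f$. Choosing $f=3m\nu$ gives $d\le f^{O(1)}$. □

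## 5 Arbitrarily Small Separation

### 5.1 W[2]-Hardness for a Prescribed Radius

We first justify leaving the radius to the algorithm. The following statement can also be obtained by spreading out the gadgets of [Fro12, Theorem 3.8].

**Proposition 5.1.** *For every fixed $\gamma>1$, the variant of SHCG that requires $\rho=r$ is W[2]-hard with respect to $t$.*

*Proof.* Hitting Set is W[2]-hard with respect to the solution size $t$ [DF99]. We may assume that all sets are nonempty. Padding them with private elements does not change the optimum, so we may also assume that they all have the same size $r+1\ge2$.

Use these sets as the groups of a system without rules or demands, and let $R:=\lceil\gamma r\rceil$. A set $X$ has load at most $r$ if and only if $U\setminus X$ is a hitting set. By Lemma 3.3, a hitting set of size at most $t$ establishes the promise, and a solution with $\rho=r$ yields such a hitting set. □

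### 5.2 A Fixed-Parameter Algorithm

Once the radius may be chosen, neither integer coordinates nor a bound on $r$ is needed.

**Theorem 5.2.** *Let $\beta:=\gamma/(\gamma-1)$. SHCG can be solved*

*(a) with probability at least $1-1/e$ in $O(\beta^t(t+1)n^2d)$ time, and*

*(b) deterministically in $(2e\beta)^t\cdot(nd)^{O(1)}$ time.*

*Proof.* For a conflict $(x,y)$ of $K$, give each $j\in K$ the weight $|x_j-y_j|^p$. If $K\supseteq K^*$, then by Lemma 3.1 the noisy dimensions carry at least a fraction $1-1/\gamma=1/\beta$ of the total weight.

(a) Start with $K=[d]$. While there is a conflict and fewer than $t$ dimensions have been deleted, delete a dimension chosen with probability proportional to its weight. With probability at least $\beta^{-t}$, only noisy dimensions are deleted. Such a run ends without a conflict, because $t$ deletions of noisy dimensions leave $K=K^*$. We perform $\lceil\beta^t\rceil$ independent runs.

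(b) Suppose that $K\supseteq K^*$ has a conflict. Sort the weights as $\omega_1\ge\dots\ge\omega_{|K|}$ and put $\omega_{|K|+1}:=0$. Let $u_\ell$ be the number of noisy dimensions among the first $\ell$. Summation by parts turns the bound on the noisy weight into
$$\sum_{\ell=1}^{|K|}(\omega_\ell-\omega_{\ell+1})\,(u_\ell-\ell/\beta)\ge0 .$$
The differences $\omega_\ell-\omega_{\ell+1}$ are nonnegative and not all zero. Hence $u_\ell\ge\ell/\beta$ for some $\ell$. Consequently, for some $u\ge1$, there are $u$ noisy dimensions among the first $\min\{|K|,\lfloor\beta u\rfloor\}$.

We branch over all $u$ up to the remaining budget and all choices of $u$ dimensions from this prefix, and delete the chosen dimensions. There are at most $(e\beta)^u$ choices for each $u$, and some branch maintains $K\supseteq K^*$. The size of the search tree satisfies
$$\tau(t)\le1+\sum_{u=1}^t(e\beta)^u\,\tau(t-u).$$
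By induction, $\tau(t)\le1+(2e\beta)^t(1-2^{-t})\le(2e\beta)^t$. □

Since $\beta^t\le e^{t/(\gamma-1)}$, the randomized algorithm runs in polynomial time as soon as $\gamma\ge1+t/\ln(nd)$. None of our algorithms uses the triangle inequality. They work for every distance that is a sum of nonnegative contributions of the individual dimensions.

For $\gamma=2$, any improvement of the base $\beta=2$ would carry over to the satisfiability of general CNF formulas. Given a formula with $\nu$ variables, take its literals as $U$, the pairs of complementary literals as groups, and the clauses as demands. Then apply Lemma 3.3 with $r=1$, $R=2$, and $t=\nu$.

On integer data, every solution of the original problem is automatically separated. This gives a running time whose base does not depend on $p$.

**Corollary 5.3.** *For integer data and $r\ge1$, $L_p$-Hidden Cluster Graph is solvable deterministically in $O((r+1)^tn^2d)$ time.*

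*Proof.* All distances are integers, so we may round $r$ down. For $\gamma=(r+1)/r$, every set $K^*$ for which $G_{K^*}(r)$ is a cluster graph is $\gamma$-separating, and $N_K=G_K(r)$ for all $K$.

Given a conflict $(x,y)$ of $K\supseteq K^*$, choose $r+1$ dimensions of $K$ in which $x$ and $y$ differ, or all of them if there are fewer. The chosen dimensions contribute at least $r+1$ to the distance. By Lemma 3.1, one of them is noisy. Branching over them gives a search tree with $O((r+1)^t)$ nodes. □

## 6 Conclusion

Separation affects the two notions of tractability very differently. Any constant ratio above 1 makes hidden cluster graphs fixed-parameter tractable with respect to the number of deleted dimensions. Polynomial time requires a ratio that exceeds the number of noisy dimensions per cluster by more than one, unless P = NP. Above this threshold, it suffices to delete the dimension that contributes most to a conflict.

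**Future Work.** The threshold is exact in terms of $f$, but in terms of $d$ we have only placed its exponent between $1/4$ and $1$. The loss arises in Lemma 4.1, where separating $L$ candidates takes about $L^2$ evaluation tuples with about $L^2$ values each. It also remains open whether the base $\gamma/(\gamma-1)$ can be improved for ratios other than 2.
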